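# Learning Deep Boltzmann Machines from Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum methods for training Boltzmann machines speed up the evaluation of a gradient, but they leave open whether a deep machine can be learned efficiently. We prove that it can, in two broad regimes, when the data arrive as quantum samples. Our algorithm runs in time polynomial in the number of visible units, whatever the depth, size and unknown wiring of the hidden part. It applies to bounded-degree machines up to the uniqueness threshold of their hidden couplings, and to fully connected machines above a constant temperature. With classical samples the same task has statistical query complexity $n^{\Omega(\log n)}$ and is as hard as noisy sparse parity, already for two hidden layers and arbitrarily weak couplings. The algorithm uses only single-qubit measurements and tolerates any known, fixed amount of dephasing short of complete decoherence.

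## Introduction

We give a polynomial-time algorithm that learns deep Boltzmann machines of unknown architecture from quantum samples. Under a standard assumption, no polynomial-time algorithm can do so from classical samples.

A Boltzmann machine has visible units $x\in\{\pm1\}^n$ and any finite number of hidden units $h$. Writing $\sigma=(x,h)$, it generates the distribution
$$P(x)\propto\sum_h\exp\Big(\sum_{i<j}w_{ij}\sigma_i\sigma_j+\sum_i b_i\sigma_i\Big).$$
A *quantum sample* is a copy of $|\psi\rangle=\sum_x\sqrt{P(x)}\,|x\rangle$. To *learn* the machine is to output an efficiently computable $\hat H$ such that $\hat P\propto e^{\hat H}$ is within total variation distance $\epsilon$ of $P$.

Wiebe, Kapoor and Svore [1] reduced gradient estimation for these models to the preparation of coherent Gibbs states. They also proposed training on data supplied in superposition, for instance by another Boltzmann machine. Their two state preparations give such a source: preparing the joint state and undoing the clamped preparation of the hidden units leaves $|\psi\rangle$. Their GEQS algorithm, however, has a classical counterpart with polynomial overhead [2]. Its cost grows with a mean-field mismatch $\kappa$ that can be exponential in $n$, and accurate gradients do not guarantee that training succeeds.

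Fully visible models of bounded width can be learned efficiently [3,4]. Hidden units are harder because they can implement noisy parities [5]. For restricted machines of bounded width, Goel, Klivans and Koehler [6] obtained quasi-polynomial algorithms and nearly matching conditional lower bounds. The parity obstacle can be avoided for fields of bounded order by observing their dynamics [7].

Quantum samples defeat parities by Fourier sampling, but that method needs a product distribution in the background [8,9]. Zhao et al. [10] learn the states $|\psi\rangle$ of locally consistent restricted machines. They measure only in the computational basis, so their data are classical. Separations in generative learning are also known for distributions built from cryptographic functions [11].

We treat two classes. In both, the visible biases are at most a constant $B\ge1$ in absolute value. The signs of the weights, the hidden biases and the number of hidden units are arbitrary.

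* **Sparse machines.** Every unit has at most $D$ neighbors, where $D\ge3$. Weights at visible units are at most $B$ in absolute value. Weights between hidden units are at most $\beta$ in absolute value, where $(D-1)\tanh\beta<1$.
* **Full machines.** The graph is arbitrary, and $\sum_j|w_{ij}|\le\lambda_0$ for every unit $i$. The constant $\lambda_0>0$ depends only on $B$.

**Both classes can be learned from quantum samples in time $(n/\epsilon)^{O(1)}$** (Theorems 1 and 2). The first class allows strong couplings at visible units, so $P$ may have long-range order.

| Method | Data | Cost | Output |
|---|---|---|---|
| GEQS [1] | classical | proportional to $\sqrt\kappa$ | one gradient |
| Regression on all small sets | classical | $n^{O(\log(n/\epsilon))}$ | $\epsilon$-close model |
| Any statistical query method | classical | $n^{\Omega(\log n)}$ | $1/10$-close model |
| SEQI (this paper) | quantum | $(n/\epsilon)^{O(1)}$ | $\epsilon$-close model |

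*Table I. Costs for the two classes. Exponents depend on the constants defining the class.*

## SEQI Algorithm

We call the algorithm Structure Estimation via Quantum Interference (SEQI). Write $P\propto e^H$. Summing out the hidden units creates interactions of every order in $H$, and those of order up to about $\log(n/\epsilon)$ matter. Polynomially many of them suffice to describe $P$. The problem is to find them.

Suppose that we have a model with local error $\eta$, and choose a small set $A$ of qubits. Measure the other qubits in the computational basis. Divide the remaining amplitudes by those that the model predicts, and add the quotients with alternating signs. The mean square of this sum is the expectation $M(A)$ of an observable. It vanishes for nonempty $A$ if the model is exact.

Three facts make $M$ useful.

1. The sets with large $M$ can be found by adding one unit at a time.
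2. Every significant missing interaction lies in a union of a constant number of these sets.
3. There are only polynomially many such sets, because each unrelated error costs a further factor of $\eta$.

Regression on the interactions found reduces the error to $\eta^2$. After $O(\log\log(n/\epsilon))$ rounds the machine is learned.

Regression controls only the average error, whereas the next search needs the error to be small on almost every configuration. We close this gap by analytic continuation for sparse machines and by a moment inequality for full machines.

Several ingredients have precedents. The prefix search descends from Kushilevitz and Mansour [12] and from its analogue for local membership queries [13]. The measurement pattern was used for certification by Huang, Preskill and Soleimanifar [14]. Repeatedly learning a residual appears in Hamiltonian learning from dynamics [15]. Here no configuration can be queried or seen twice, and the background distribution is itself the unknown.

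## Limits of Training

Theorem 3 builds an exact noisy parity on $\Theta(\log n)$ visible units from hidden units of degree three with arbitrarily weak couplings. These machines belong to both classes, which gives the classical lower bound in Table I. At bounded degree the obstacle comes from depth. With one hidden layer $H$ has bounded order and can be learned classically [4], while two hidden layers suffice for the lower bound.

The threshold for sparse machines is the right one. If $(D-1)\tanh\beta>1$ and one-way functions exist, an accurate and efficiently computable $\hat H$ need not exist (Proposition 1).

## Conclusions

Coherent data reduce the cost of learning these deep machines from quasi-polynomial to polynomial. The advantage lies in the data, and we claim no speedup for a classical training set. The exponents in our analysis are large and $\lambda_0$ is small. The algorithm recovers the distribution rather than the hidden wiring, which is not identifiable. Whether full machines can be learned for every $\lambda_0<1$ remains open.

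## Appendix A: Locating interactions by interference

We identify a function on the cube with its multilinear extension $f=\sum_S f_Sx^S$, and write $\partial_S$ for the mixed derivative. Then $\partial_Sf$ is a signed average of $f$ over the coordinates in $S$, and
$$f(x)=\sum_S\partial_Sf(a)\,(x-a)^S .$$
Expectations and the norms $\|f\|_q$ refer to $P$. For $K\ge1$, the norm $N_K(f)=\sum_SK^{|S|}|f_S|$ is submultiplicative.

The *local field* $\Phi_j=\partial_jH$ does not involve $x_j$. Changing $x_j$ from $-1$ to $1$ multiplies $\psi(x)=\sqrt{P(x)}$ by $e^{\Phi_j}$. Assume that $\|\Phi_j\|_\infty\le\Lambda$ for all $j$, where $\Lambda\ge1$. Changing $k$ units then changes $P$ by a factor of at most $e^{2\Lambda k}$, so
$$\|\partial_Sf\|_1\le e^{2\Lambda|S|}\|f\|_1. \tag{1}$$

Implied constants, and the meaning of "sufficiently small", never depend on $n$. Every randomized step has failure probability $\delta$ at an extra cost $\mathrm{polylog}(1/\delta)$, which we suppress. Inverse-polynomial arithmetic precision suffices throughout.

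**Definition 1.** A set $S$ is *$\theta$-heavy* for $f$ if $2^{|S|}\le1/\theta$ and $\|\partial_Sf\|_1\ge\theta$.

An *$(\eta,c,Q)$-model* consists of polynomials $\hat\Phi_1,\dots,\hat\Phi_n$. Each $\hat\Phi_j$ omits $x_j$, has at most $\eta^{-c}$ monomials, has degree at most $c\log_2(1/\eta)$, and satisfies
$$\|\hat\Phi_j\|_\infty\le2\Lambda,\qquad P\big(|\hat\Phi_j-\Phi_j|>\eta\big)\le\eta^Q .$$

A *list* for unit $i$ is a nonempty family of subsets of $[n]\setminus\{i\}$ that is closed under taking subsets.

**Lemma 1.** For every $\gamma\ge1$ there is $Q=Q(\gamma,\Lambda)\ge2$ such that the following holds for every $c$ and all sufficiently small $\eta$. Suppose that $(\xi,c,1)$-models exist for all $\xi\le\eta$. Given an $(\eta,c,Q)$-model and quantum samples, one can compute for each $i$ a list containing all $\eta^\gamma$-heavy sets of $\Phi_i$. The time is $(n/\eta)^{O(1)}$.

*Proof.* Relabel the units so that $i=1$. Put $k=\lfloor\gamma\log_2(1/\eta)\rfloor+1$. Choose an integer $s\ge\gamma$, depending only on $\gamma$ and $\Lambda$, such that
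$$\Gamma:=\eta^{-s}\ge(4e^{4\Lambda})^k ,$$
and set $Q=18s$.

Let $A=\{j_1<\dots<j_m\}$ with $m\le k$. Write $x=(y,z)$, where $y$ is the part in $A$. Let $x^{[t]}$ be $x$ with the units $j_1,\dots,j_t$ set to $1$. With $e_j=\hat\Phi_j-\Phi_j$, define
$$W_A(x)=\exp\sum_t\frac{1-x_{j_t}}2\hat\Phi_{j_t}(x^{[t]}),\qquad u_A(x)=\exp\sum_t\frac{1-x_{j_t}}2e_{j_t}(x^{[t]}).$$
Then $W_A^2\le\Gamma$ and $u_A\le\Gamma$. Telescoping gives $W_A(x)\psi(x)=\psi(\mathbf 1,z)u_A(x)$. Define
$$M(A)=\sum_z\big|\partial_A(W_A\psi)(z)\big|^2=\sum_zP(\mathbf 1,z)\,|\partial_Au_A(z)|^2. \tag{2}$$

The marginal probability of $z$ is at most $\Gamma P(y,z)$ for every $y$. Call $z$ *good* if $|e_j(y,z)|\le\eta$ for all $y$ and all $j\in A$. The probability that $z$ is not good is therefore at most $k\Gamma\eta^Q\le\Gamma^{-16}$. For good $z$ we have $|\log u_A|\le k\eta\le\sqrt\eta/2$.

*Step 1: $M(A)$ can be measured.* It is the expectation of $\sum_z|v_z\rangle\langle v_z|\otimes|z\rangle\langle z|$, where
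$$|v_z\rangle=2^{-m}\sum_yy^AW_A(y,z)|y\rangle$$
is a known vector of squared norm at most $\Gamma$. Measure $z$, and measure a uniformly random Pauli string on $A$. Multiply the Pauli outcome by $4^m$ times the coefficient of that string in $|v_z\rangle\langle v_z|$. This is an unbiased estimate of $M(A)$, bounded by $\Gamma^2$.

*Step 2: if $A'$ is an initial segment of $A$, then $M(A)\le\Gamma M(A')$.* The quotient $W_A/W_{A'}$ does not depend on the units in $A'$, and its square is at most $\Gamma$. Hence
$$\partial_A(W_A\psi)=\partial_{A\setminus A'}\big[(W_A/W_{A'})\,\partial_{A'}(W_{A'}\psi)\big].$$
The claim follows from the Cauchy–Schwarz inequality.

*Step 3: only $(n/\eta)^{O(1)}$ sets have $M(A)\ge\Gamma^{-13}$.* Let $(r_j)$ be a $(\Gamma^{-18},c,1)$-model. It is used only in the analysis. Except with probability $2\Gamma^{-16}$, the configuration $z$ is good and $|r_j-\Phi_j|\le\Gamma^{-18}$ on its whole subcube for every $j\in A$. The exceptional $z$ contribute at most $2\Gamma^{-14}$ to (2).

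Form $\tilde u_A$ from $u_A$ by replacing each $\Phi_j$ with $r_j$, and the exponential with its Taylor polynomial of degree $16s$. For non-exceptional $z$ we have $|u_A-\tilde u_A|\le2\Gamma^{-8}$. If $\partial_A\tilde u_A$ vanishes identically, then
$$M(A)\le4\Gamma^{-16}+2\Gamma^{-14}<\Gamma^{-13}.$$
Otherwise $A$ lies in a union of at most $16s$ sets of the form $\{j\}\cup T$, where $T$ is a monomial of $\hat\Phi_j$ or $r_j$. There are $(n/\eta)^{O(1)}$ such unions. Each has size $O(\log(1/\eta))$, and so has $\eta^{-O(1)}$ subsets.

*Step 4: every $\eta^\gamma$-heavy set $S$ of $\Phi_1$ lies in a monomial of $\hat\Phi_1$, or in a union of at most $6s$ sets $R$ with $|R|\le k$ and $M(R)\ge\Gamma^{-11}$.* Take $A=S\cup\{1\}$ and expand
$$u_A(y,z)=\sum_{R\subseteq A}\partial_Ru_A(\mathbf 1,z)\,(y-\mathbf 1)^R .$$
The functions $u_A$ and $u_R$ agree wherever all units of $A\setminus R$ equal $1$. Equation (2) therefore gives $\mathbb E_z|\partial_Ru_A(\mathbf 1,z)|^2\le\Gamma M(R)$.

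Let $\bar u$ be this expansion with the terms having $M(R)<\Gamma^{-11}$ deleted. Then
$$\mathbb E_z\max_y|u_A-\bar u|\le3^k\Gamma^{-5}\le\Gamma^{-4}.$$
Except with probability $2\Gamma^{-2}$, the configuration $z$ is good and $|u_A-\bar u|\le\Gamma^{-2}$ on its subcube. For such $z$ we have $|\bar u-1|\le\eta^{1/3}$.

Let a superscript $\pm$ mean that $x_1$ is set to $\pm1$. Since unit $1$ comes first in $A$,
$$\Phi_1=\hat\Phi_1+\log u_A^+-\log u_A^- .$$
Let $\mathcal L$ be the Taylor polynomial of degree $6s$ of the logarithm at $1$. On each non-exceptional subcube, $\Phi_1$ is within $O(\Gamma^{-2})$ of $\hat\Phi_1+\mathcal L(\bar u^+)-\mathcal L(\bar u^-)$. If $S$ is not covered as claimed, $\partial_S$ annihilates this expression. It follows that $\|\partial_S\Phi_1\|_1=O(\Lambda\Gamma^{-2})<\eta^\gamma$, a contradiction.

*The search.* Retain the empty set. For each retained $A$ with $|A|<k$, and each $j$ larger than all elements of $A$, estimate $M(A\cup\{j\})$ to within $\Gamma^{-12}/4$. Retain the new set if the estimate is at least $\Gamma^{-12}/2$.

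By Step 2, every set with $M\ge\Gamma^{-11}$ is retained. By Step 3, only $(n/\eta)^{O(1)}$ sets are retained. Step 4 then gives the required list. ∎

If each qubit suffers a phase flip with a known probability $p<1/2$, divide the estimate in Step 1 by $(1-2p)^l$, where $l$ counts the $X$ and $Y$ factors. This costs a factor $\eta^{-O(1)}$. All other measurements in this paper are in the computational basis and are unaffected.

The next lemma is standard pseudolikelihood regression.

**Lemma 2.** Let $\mathcal G$ be a set of polynomials supported on a list $\mathcal C$ for unit $j$. Suppose that $\mathcal G$ is defined by weighted $\ell_1$ bounds on the coefficients, and that $N_1\le W$ on $\mathcal G$. If some $g^*\in\mathcal G$ has $\|g^*-\Phi_j\|_2\le\zeta\le1$, then from classical samples one can find $g\in\mathcal G$ with $\|g-\Phi_j\|_1=O(\zeta)$. The time is $\mathrm{poly}(n,|\mathcal C|,W/\zeta)$.

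*Proof.* Let $L(g)=\mathbb E[\log\cosh g-x_jg]$. The conditional mean of $x_j$ is $\tanh\Phi_j$. With $\Delta=g-\Phi_j$, this gives
$$c_\Lambda\,\mathbb E\min(\Delta^2,|\Delta|)\le L(g)-L(\Phi_j)\le\tfrac12\mathbb E\Delta^2$$
for a constant $c_\Lambda>0$. By Hoeffding's inequality and a net of $\mathcal G$, polynomially many samples approximate $L$ to within $\zeta^2$ uniformly on $\mathcal G$. Minimizing the convex empirical loss gives excess loss $O(\zeta^2)$, and hence $\mathbb E|\Delta|=O(\zeta)$. ∎

**Definition 2.** A *fitting procedure* with constants $(\gamma,c)$ does the following for every sufficiently small $\xi$. It takes lists containing all $\xi^\gamma$-heavy sets of the fields $\Phi_j$, and returns a $(\xi,c,Q(2\gamma,\Lambda))$-model. Its time is polynomial in $n$, $1/\xi$ and the lengths of the lists.

> **Algorithm 1 (SEQI).**
> 1. Set $\eta$ to a sufficiently small constant. Fit at accuracy $\eta$, listing all sets with $2^{|S|}\le\eta^{-\gamma}$.
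> 2. While $\eta>\epsilon/(Cn)$, for a sufficiently large constant $C$:
>    * list the $\eta^{2\gamma}$-heavy sets by Lemma 1;
>    * fit at accuracy $\eta^2$, and replace $\eta$ by $\eta^2$.
> 3. Return the last model and the last lists.

**Lemma 3.** Given a fitting procedure, Algorithm 1 runs in time $(n/\epsilon)^{O(1)}$.

*Proof.* Applying the procedure to complete lists shows that the models assumed in Lemma 1 exist. Step 1 lists $n^{O(1)}$ sets. The size of a fitted model depends only on its accuracy, so each round costs $(n/\eta)^{O(1)}$ with the same exponent. There are $O(\log\log(n/\epsilon))$ rounds, and $1/\eta$ never exceeds $O(n^2/\epsilon^2)$. ∎

## Appendix B: Training sparse Boltzmann machines

**Definition 3.** For $0<\alpha\le1/2$, a function $f$ is *$(\alpha,\Lambda)$-quasilocal* if $f=\sum_tf_t$, where $f_t$ depends only on a set $T_t$ of units and
$$\sum_te^{\alpha|T_t|}\big(\|f_t\|_\infty+\|f_t\|_\infty^{1-\alpha}\big)\le\Lambda .$$

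We use Weitz's tree representation [16], which holds for arbitrary two-spin systems [17]. Fix a visible unit $i$ and the values of the other visible units. Form the tree of self-avoiding walks from $i$. A walk stops when it reaches another visible unit or closes a cycle. The resulting leaf is pinned, in the first case to the value of that unit, and in the second to a constant determined by the graph. All other nodes are *free*. The theorem states that the root has the same law as $x_i$ given the other visible units.

Summing out the tree shows that $\Phi_i$ is the value at the root of the recursion
$$\Phi_v=c_v+\sum_{v'}\varphi_{w_{vv'}}(\Phi_{v'}),\qquad\varphi_w(t)=\frac12\int_{-w}^w\tanh(t+r)\,dr. \tag{3}$$
Here $v'$ ranges over the free children of $v$. The term $c_v$ is the bias of $v$ plus the weighted spins of its pinned children.

On the real line $|\varphi_w'|\le\tanh|w|$. Also $|\tanh t|\le1$ for $|\mathrm{Im}\,t|\le\pi/4$. By Cauchy's estimate, the $m$th Taylor coefficient at any real point is therefore at most $2^m$ for $\tanh$, and at most $|w|2^m$ for $\varphi_w$.

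**Lemma 4.** The local fields of a sparse machine are $(\alpha,\Lambda)$-quasilocal, with $\alpha$ and $\Lambda$ depending only on $D,\beta,B$.

*Proof.* Put $\rho=(D-1)\tanh\beta<1$, and note that $\beta<1$. Let $\Phi_v^{(L)}$ be the result of cutting off (3) at depth $L$ below $v$, so that $\Phi_v^{(0)}=c_v$. A free node $v$ other than the root is hidden and has at most $D-1$ children. For such nodes,
$$\|\Phi_v^{(L+1)}-\Phi_v^{(L)}\|_\infty\le D\rho^L .$$

Set $\xi=(1-\rho)/(32D)$, and choose $L$ with $D\rho^L\le(1-\rho)\xi/4$. There are at most $V=D^{L+2}$ nodes within depth $L+1$ of any node. Define $\varepsilon>0$ by $e^{\varepsilon V}=2/(1+\rho)$.

Let $[f]_v$ be the minimum of $\sum_{\mathcal T}e^{\varepsilon|\mathcal T|}\|f_{\mathcal T}\|_\infty$ over decompositions $f=\sum_{\mathcal T}f_{\mathcal T}$. Here $\mathcal T$ ranges over subtrees of free nodes rooted at $v$, and $f_{\mathcal T}$ depends only on visible units pinned to nodes of $\mathcal T$. This norm is submultiplicative, since a union of rooted subtrees is a rooted subtree.

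We claim that $r_v=\Phi_v-\Phi_v^{(L)}$ satisfies $[r_v]_v\le\xi$ at every free node other than the root. Argue by induction from the leaves, using
$$r_v=\Phi_v^{(L+1)}-\Phi_v^{(L)}+\sum_{v'}\sum_{m\ge1}\frac{\varphi_{w_{vv'}}^{(m)}(\Phi_{v'}^{(L)})}{m!}\,r_{v'}^m .$$
The first difference and all the Taylor coefficients depend only on the subtree of depth $L+1$ at $v$. Hence
$$[r_v]_v\le e^{\varepsilon V}\big(D\rho^L+\rho\xi+8D\xi^2\big)\le\xi .$$
The same expansion at the root gives $[\Phi_i]_i\le\Lambda_0:=2(2D+1)B$.

There are at most $2^{Dm}$ rooted subtrees with $m$ nodes, and each involves at most $Dm$ visible units. The sup norms of their terms sum to at most $\Lambda_0e^{-\varepsilon m}$. By Hölder's inequality, the $(1-\alpha)$th powers of these norms sum to at most $2^{\alpha Dm}\Lambda_0e^{-\varepsilon m/2}$. With $\alpha=\varepsilon/(8D)$, the sum in Definition 3 is at most $2\Lambda_0\sum_me^{-\varepsilon m/4}$. ∎

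Next we show that a quasilocal function is determined everywhere, to good accuracy, by its low derivatives at any one point. The change of variable is of the kind used in Barvinok's interpolation method [18].

**Lemma 5.** There are $r=r(\alpha)>1$ and, for each $k$, efficiently computable $\omega_0,\dots,\omega_k\in[0,1]$ with the following property. For every $(\alpha,\Lambda)$-quasilocal $f$ and all $a,x\in\{\pm1\}^n$,
$$\Big|f(x)-\sum_{|S|\le k}\omega_{|S|}\,\partial_Sf(a)\,(x-a)^S\Big|\le\frac{\Lambda r^{-k}}{r-1}. \tag{4}$$

*Proof.* Let $G(z)=f(a+z(x-a))$. Multilinearity gives
$$|G(z)|\le\sum_t(|z|+|1-z|)^{|T_t|}\|f_t\|_\infty .$$
Put $L=4/\alpha$, and define
$$z(t)=-\frac1L\log\big(1-(1-e^{-L})t\big),\qquad r=\frac{1-e^{-L}/2}{1-e^{-L}} .$$
For $|t|\le r$, the argument of the logarithm has positive real part and modulus in $[e^{-L}/2,2]$. Thus $z(t)$ lies within $2/L$ of $[0,1]$, and $|G(z(t))|\le\Lambda$.

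Now $z(0)=0$ and $z(1)=1$. Truncate the series of $G(z(t))$ at degree $k$ and set $t=1$. Cauchy's estimate gives (4) with $\omega_l=\sum_{m\le k}[t^m]z(t)^l$. These weights lie in $[0,1]$ because the coefficients of $z(t)$ are nonnegative and sum to $1$. ∎

**Lemma 6.** If every $\Phi_j$ is $(\alpha,\Lambda)$-quasilocal, there is a fitting procedure whose output satisfies $\|\hat\Phi_j-\Phi_j\|_\infty\le\xi$.

*Proof.* Let $f=\Phi_j$, and put $\mu_S=\sum_{t:T_t\supseteq S}\|f_t\|_\infty\ge\|\partial_Sf\|_\infty$. A set of size $m$ has at most $\alpha^{-k}e^{\alpha m}$ subsets of size at most $k$. Therefore
$$\sum_{|S|\le k}\big(\mu_S+\mu_S^{1-\alpha}\big)\le\Lambda\alpha^{-k}. \tag{5}$$

Given $\xi\le1/2$, choose $k=O(\log(1/\xi))$ so that the error in (4) is at most $\xi/4$. Let $\theta=\xi^{c_1}$, where $c_1=c_1(\alpha,\Lambda)$ is large enough that
$$2^k\Lambda\alpha^{-k}\theta^\alpha\le\xi/4,\qquad e^{2\Lambda k}\le1/\theta .$$

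For a probability measure $\nu$ and a family $\mathcal K$ of sets of size at most $k$, define
$$\Pi g(x)=\mathbb E_{a\sim\nu}\sum_{S\in\mathcal K}\omega_{|S|}\,\partial_Sg(a)\,(x-a)^S .$$
Suppose that $\mathcal K$ contains every $S$ with $|S|\le k$ and $\mathbb E_\nu|\partial_Sf|\ge\theta$. Each omitted term is then at most $2^k\theta^\alpha\mu_S^{1-\alpha}$. Equations (4) and (5) give
$$\|\Pi f-f\|_\infty\le\xi/2,\qquad N_1(\Pi f)\le1/\theta. \tag{6}$$

We use (6) twice. First apply it with $\nu=P$ and with accuracy $\theta^4$ in place of $\xi$. Put $\gamma=4c_1^2$. We obtain a polynomial within $\theta^4$ of $f$ that is supported on subsets of $\xi^\gamma$-heavy sets and has $N_1\le\xi^{-\gamma}$. Lemma 2 therefore finds $g$ with $\|g-f\|_1=O(\theta^4)$. By (1), $\|\partial_S(g-f)\|_1=O(\theta^3)$ whenever $|S|\le k$.

Now let $\nu$ be the empirical measure of $\mathrm{poly}(1/\xi)\log(2n)$ fresh samples. Hoeffding's inequality and a union bound give
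$$\mathbb E_\nu|\partial_S(g-f)|\le\theta^2/4\qquad\text{for all }|S|\le k .$$
Take $\mathcal K=\{S:|S|\le k,\ \mathbb E_\nu|\partial_Sg|\ge\theta/2\}$. Every such set is in the input list, so $\mathcal K$ can be computed. It meets the hypothesis of (6). Its members have $\mu_S\ge\theta/4$, so (5) gives $2^k|\mathcal K|\le\xi\theta^{-2}$.

Consequently $\|\Pi g-\Pi f\|_\infty\le\xi/4$. The output $\hat\Phi_j=\Pi g$ is uniformly within $\xi$ of $f$. It omits $x_j$ and has at most $\theta^{-2}$ monomials, each of degree at most $k$. We have obtained a $(\xi,2c_1,Q)$-model for every $Q$. ∎

**Theorem 1.** Fix $D\ge3$, $B$ and $\beta$ with $(D-1)\tanh\beta<1$. Given quantum samples of a sparse machine, one can compute a polynomial $\hat H$ such that, with probability at least $1-\delta$,
$$e^{-\epsilon}\le\hat P(x)/P(x)\le e^{\epsilon}\qquad\text{for every }x .$$
The time is $(n/\epsilon)^{O(1)}\mathrm{polylog}(1/\delta)$. The same holds for every distribution whose local fields are $(\alpha,\Lambda)$-quasilocal, with $\alpha$ and $\Lambda$ fixed.

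*Proof.* Run Algorithm 1, using Lemmas 4 and 6. With $x^{[j]}$ defined for $A=[n]$,
$$H(x)-H(\mathbf 1)=\sum_j(x_j-1)\Phi_j(x^{[j]}).$$
Define $\hat H$ by substituting $\hat\Phi_j$ on the right. The error is at most $2n\eta$ everywhere, so $|\log(\hat P/P)|\le4n\eta\le\epsilon$. Lemma 3 bounds the time. ∎

## Appendix C: Training full Boltzmann machines

A dense machine can have many tiny interactions that add up on atypical configurations. We therefore aim for accuracy with high probability, as Definition 1 allows. Put $\Lambda=B+2$ and $\lambda_0=1/(20K)$, where $K\ge16$ will be chosen below.

**Lemma 7.** A full machine satisfies $N_{5K}(\Phi_j-b_j)\le1/4$ for every visible unit $j$. Moreover, for every complex function $u$ and every set $T$,
$$|\mathbb E[x^Tu]|\le8^{|T|}\max_S|\mathbb E\,\partial_Su|. \tag{7}$$

*Proof.* The first claim follows by induction in (3). If a free child satisfies the bound, Taylor expansion about its bias shows that it contributes norm at most $2|w|$. A pinned child contributes at most $5K|w|$. The total is at most $5K\lambda_0=1/4$.

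The same expansion shows that $m_j=\tanh\Phi_j$ has $N_8(m_j)\le2$, and hence $N_8(1-m_j^2)\le5$. Conditioning on all units except $j$ gives
$$\mathbb E[x_jF]=\mathbb E[m_jF]+\mathbb E[(1-m_j^2)\,\partial_jF].$$

We now argue in the style of the Kirkwood–Salsburg equations. Let $\mu$ be the maximum of $8^{-|T|}|\mathbb E[x^T\partial_Su]|$ over all $S$ and $T$. Suppose that it is attained at a pair with some $j\in T$. The identity with $F=x^{T\setminus\{j\}}\partial_Su$ gives $\mu\le7\mu/8$, so $\mu=0$. In every case the maximum is attained with $T=\emptyset$, which proves (7). ∎

Let $\mathcal G$ denote the polynomials with $|g_\emptyset|\le B+1$ and $N_K(g-g_\emptyset)\le1/4$.

**Lemma 8.** Suppose that each list $\mathcal C_j$ contains all $\theta$-heavy sets of $\Phi_j$.

(a) Some $g^*\in\mathcal G$ supported on $\mathcal C_j$ has $\|g^*-\Phi_j\|_2^2\le\theta$.

(b) Let $\mathcal C$ consist of all subsets of the sets $S\cup\{j\}$ with $S\in\mathcal C_j$. Some $H^*$ supported on $\mathcal C$ has $\partial_jH^*\in\mathcal G$ and $\|\partial_jH^*-\Phi_j\|_2^2\le\theta$ for all $j$.

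*Proof.* Put $Z_S(t)=\mathbb E\prod_{j\in S}(1+t_jx_j)$, for complex $t_j$ with $|t_j|\le1/16$. We show by induction on $|S|$ that $|Z_{S\cup\{l\}}|\ge|Z_S|/2$ for $l\notin S$. For $u=\prod_{j\in S}(1+t_jx_j)$ and $R\subseteq S$, the inductive hypothesis gives
$$|\mathbb E\,\partial_Ru|=|t^RZ_{S\setminus R}|\le|Z_S| .$$
By (7), $|t_l\,\mathbb E[x_lu]|\le|Z_S|/2$, which completes the induction. Hence $|Z_S|\ge2^{-|S|}$.

Define the Appell polynomials of $P$ by
$$p_S(x)=[t^S]\ \frac{\prod_{j\in S}(1+t_jx_j)}{Z_S(t)} .$$
They satisfy $\partial_jp_S=p_{S\setminus\{j\}}$ for $j\in S$, and $\mathbb Ep_S=0$ for $S\ne\emptyset$. Thus $\mathbb E\,\partial_Rp_S$ is $1$ if $R=S$ and $0$ otherwise. Cauchy's estimate gives
$$N_K(p_S)\le\big(32(1+K/16)\big)^{|S|}\le(4K)^{|S|}.$$

For a family $\mathcal D$ containing $\emptyset$, put $f^{\mathcal D}=\sum_{S\in\mathcal D}(\mathbb E\,\partial_Sf)\,p_S$. This linear map fixes constants. Since $|\mathbb E\,\partial_Sf|\le\sum_{T\supseteq S}|f_T|$, it satisfies $N_K(f^{\mathcal D})\le N_{5K}(f)$. In particular $\Phi_j^{\mathcal D}\in\mathcal G$, and $u=\Phi_j-\Phi_j^{\mathcal D}$ has $N_8(u)\le1/2$.

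Suppose that $\mathcal D\supseteq\mathcal C_j$. Then $\mathbb E\,\partial_Su=0$ for $S\in\mathcal D$. For other $S$ it equals $\mathbb E\,\partial_S\Phi_j$, which is at most $\theta$ in absolute value. Indeed, either $\|\partial_S\Phi_j\|_1<\theta$, or $2^{|S|}>1/\theta$ and $|\partial_S\Phi_j|\le K^{-|S|}$. By (7),
$$\|u\|_2^2=\sum_Tu_T\,\mathbb E[x^Tu]\le\theta .$$

Taking $\mathcal D=\mathcal C_j$ proves (a). For (b), take $H^*=H^{\mathcal C}$. Then $\partial_jH^*=\Phi_j^{\mathcal D}$ for $\mathcal D=\{S\not\ni j:S\cup\{j\}\in\mathcal C\}$, which contains $\mathcal C_j$. ∎

We need the following theorem of Marton [19]; see also [20]. Suppose that the single-site conditional probabilities of $P$ are bounded below, and that its Dobrushin matrix has operator norm bounded away from $1$. Then
$$\mathrm{Ent}(F^2)\le C_0\sum_j\mathbb E\big(F(x)-F(x^{\oplus j})\big)_+^2 , \tag{8}$$
where $x^{\oplus j}$ is $x$ with unit $j$ flipped, and $C_0$ depends only on those two bounds.

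In our case the Dobrushin matrix is dominated by the symmetric matrix $\|\partial_j\partial_lH\|_\infty$. Its row sums are at most $1/4$ by Lemma 7. So $C_0$ depends only on $\Lambda$.

**Lemma 9.** If $q\ge2$ and $K\ge1+2C_0qe^{2\Lambda}$, then every real function $u$ satisfies $\|u\|_q^2\le\|u\|_1N_K(u)$.

*Proof.* We iterate the argument of Aida and Stroock [21]. For $F\ge0$, inequality (8) gives $\mathrm{Ent}(F^q)\le C_0q^2\,\mathbb E[F^{q-2}|\nabla F|^2]$. By Hölder's inequality,
$$\frac d{dq}\|F\|_q^2=\frac2{q^2}\|F\|_q^{2-q}\,\mathrm{Ent}(F^q)\le2C_0\big\||\nabla F|\big\|_q^2 .$$
Let $F_l=\big(l!\sum_{|S|=l}(\partial_Su)^2\big)^{1/2}$ be the Euclidean norm of the $l$th derivative tensor. The triangle inequality gives $|\nabla F_l|\le F_{l+1}$, and $F_{n+1}=0$. Integrating repeatedly from $2$ to $q$,
$$\|u\|_q^2\le\sum_l\frac{(2C_0q)^l}{l!}\|F_l\|_2^2=\sum_S(2C_0q)^{|S|}\|\partial_Su\|_2^2 .$$
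By (1), $\|\partial_Su\|_2^2\le e^{2\Lambda|S|}\|u\|_1\sum_{T\supseteq S}|u_T|$. Summing over $S$ finishes the proof. ∎

**Theorem 2.** For every $B$ there is $\lambda_0>0$ such that full machines can be learned from quantum samples to total variation distance $\epsilon$, with probability at least $1-\delta$, in time $(n/\epsilon)^{O(1)}\mathrm{polylog}(1/\delta)$.

*Proof.* Take $\gamma=12$ and $Q=Q(24,\Lambda)$. Then fix $K\ge\max(16,\,1+2C_0Qe^{2\Lambda})$. This is not circular, because neither $Q$ nor $C_0$ depends on $K$.

To fit at accuracy $\xi$, apply Lemmas 8(a) and 2 with $\theta=\xi^{12}$. They give $g\in\mathcal G$ with $\|g-\Phi_j\|_1=O(\xi^6)$. Lemma 9 gives $\|g-\Phi_j\|_Q=O(\xi^3)$. For small $\xi$, Markov's inequality yields
$$P\big(|g-\Phi_j|>\xi/2\big)\le\xi^Q/2 .$$

We then sparsify $g$ by Maurey's sampling argument. Drop the monomials with $2^{|S|}>1/\xi$, which changes $g$ by at most $\xi/4$. Replace the remainder $g'$ by $N_1(g')$ times the average of $\lceil\xi^{-3}\rceil$ signed monomials, drawn in proportion to the absolute values of their coefficients. The result is bounded by $\Lambda$.

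At each $x$, the sampling error exceeds $\xi/4$ with probability at most $2e^{-1/(32\Lambda^2\xi)}$. For most draws the affected set therefore has measure much less than $\xi^Q/2$. We test this on fresh samples and redraw if necessary. This is a fitting procedure with $c=4$, so Lemma 3 applies.

It remains to assemble a single energy function. The last lists contain all $\theta$-heavy sets for $\theta=\eta^{12}$. Minimize the sum of the $n$ losses of Lemma 2, evaluated at $\partial_j\hat H$, over polynomials $\hat H$ supported on $\mathcal C$ with every $\partial_j\hat H\in\mathcal G$. By Lemma 8(b) and the proof of Lemma 2,
$$\|\partial_j\hat H-\Phi_j\|_1=O(\sqrt{n\theta})\qquad\text{for all }j .$$

Finally we use Dobrushin's comparison argument. Couple the Glauber dynamics of $P$ and $\hat P$ by updating the same site optimally, and take a stationary law of the coupled chain. The Dobrushin row sums of $\hat P$ are at most $1/4$. So the disagreement probabilities $d_j$ satisfy
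$$d_j\le\|\partial_j\hat H-\Phi_j\|_1+\tfrac14\max_ld_l .$$
The total variation distance is at most $\sum_jd_j=O(n^{3/2}\eta^6)\le\epsilon$. ∎

Running either fitting procedure once, on all sets of size $O(\log(n/\epsilon))$, gives the classical upper bound in Table I.

## Appendix D: Lower bounds

A statistical query returns $\mathbb E f$, for a chosen $f$ with $|f|\le1$, up to an adversarial error $\tau$. The *sparse parity problem* is to distinguish uniform samples on $\{\pm1\}^N$ from samples with relative density $1+\frac12x^S$, for an unknown $S$ of size $\lceil\log_2N\rceil$. The assumption mentioned in the introduction is that this problem has no polynomial-time algorithm. Parity reductions for restricted machines appear in [5,6]; the construction below keeps the degree at three.

We use one observation twice. Let $U$ be a distribution and $E$ an event with $P(E)\ge0.99$ and $U(E)\le0.01$. If $\hat P$ is within distance $1/10$ of $P$, then
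$$U(\hat P/U>10)\le0.1,\qquad P(\hat P/U\le10)\le0.01+0.1+10\,U(E)\le0.21. \tag{9}$$

**Theorem 3.** Fix any $\beta>0$. Consider layered machines with two hidden layers, degree at most three, zero visible biases and weights at most $\beta$ in absolute value.

(a) Learning them to distance $1/10$ with $T$ statistical queries of tolerance $\tau$ requires $T/\tau^2\ge n^{\Omega(\log n)}$.

(b) A polynomial-time learner that uses classical samples would solve the sparse parity problem in polynomial time.

*Proof.* We first build an exact three-body interaction on hidden *ports* $a_1,a_2,a_3$. Join a hidden unit of bias $-1$ to each port with a small weight $w>0$. Summing it out contributes
$$\log\cosh\Big(-1+w\sum_ja_j\Big)=c_0+c_1\sum_ja_j+c_2\sum_{j<l}a_ja_l+c_3a_1a_2a_3 ,$$
where $c_2=O(w^2)$ and $c_3=w^3(\log\cosh)'''(-1)+O(w^4)>0$.

Add a triangle of unbiased hidden units with internal weight $w'$, and join each to its own port with weight $\beta$. Its contribution is even and symmetric in the ports. Up to a constant it therefore equals $c(w')\sum_{j<l}a_ja_l$, where $c(w')$ is continuous and has the sign of $w'$. For small $w$, some $|w'|\le\beta$ cancels $c_2$. Biases on the ports cancel $c_1$. What remains is a factor $1+\mu a_1a_2a_3$ with $\mu>0$, and each port has degree two.

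Join $k-2$ such gadgets in a chain, and join the $k$ unused ports to the visible units in $S$. Give all these edges weight $\beta$. Each port occurs in one gadget factor and one edge factor. Summing over the ports therefore leaves
$$1+\mu^{k-2}(\tanh\beta)^{2k-3}x^S .$$
By weakening one edge, make the coefficient exactly $\vartheta=2^{-dk}$, for an integer constant $d\ge1$.

To obtain layers, carry out the construction with $\tanh\beta$ replaced by $\tanh^2\beta$, and subdivide every edge. The new units form the first hidden layer and the old hidden units form the second.

Now take $k=\lceil\log_2N\rceil$, and let $P_S$ consist of $400/\vartheta^2$ independent copies of this machine, each on $N$ visible units. Its size is $N^{O(1)}$. Let $E_S$ be the event that the average of $x^S$ over the copies exceeds $\vartheta/2$. By Chebyshev's inequality, $P_S(E_S)\ge0.99$. The same event has probability at most $0.01$ under the uniform distribution $U$ and under every other $P_{S'}$.

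(a) The functions $P_S/U-1$ are orthogonal in $L_2(U)$ and have squared norm at most $e^{400}$. By Bessel's inequality, answering all queries according to $U$ is valid for all but $O(T/\tau^2)$ sets $S$. Any one output is close to at most one $P_S$. Hence $T/\tau^2=\Omega\big(\binom Nk\big)=n^{\Omega(\log n)}$.

(b) Replace each sparse parity sample by a fresh uniform one with probability $1-2\vartheta$, and group the results. This produces samples of $P_S$ or of $U$. Run the learner, then estimate the probability that $\hat H(x)>\hat H(x')$ for a fresh sample $x$ and a uniform $x'$. Under $U$ this is at most $1/2$. Under $P_S$, if the learner succeeds, (9) shows that it is at least $0.79\cdot0.9>0.7$. ∎

The last result follows the usual route from phase gadgets to circuits [22,23]. Risteski and Vuong [24] prove a related threshold for learning to sample.

**Proposition 1.** Let $D\ge3$ and $(D-1)\tanh\beta>1$. Assume that one-way functions secure against polynomial-size circuits exist. Then there are polynomial-size machines of degree at most $D$, with zero visible biases and weights at most $\beta$ in absolute value, for which no $\hat H$ computed by polynomial-size circuits achieves distance $1/10$.

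*Proof.* We use [23, Lemma 9], applied to the antiferromagnetic Ising model. For every $t$ and $\varepsilon$, it provides a gadget of size $\mathrm{poly}(t,1/\varepsilon)$ that respects our degree and weight bounds. The gadget has $t$ terminals of degree at most $D-1$ and a phase $Y\in\{\pm1\}$. Up to a pointwise factor $1\pm\varepsilon$, the phase is uniform and the terminals are independent given $Y$, with means $m_Y$. The constants $m_+$ and $m_-$ are distinct.

An edge of weight $w$ between terminals of two gadgets contributes a factor $1+m_Ym_{Y'}\tanh w$. Its logarithm has a $YY'$ coefficient with the sign of $w$. Biases on spare terminals supply fields. Thus any Ising model on $M$ spins with polynomially bounded parameters can be realized on the phases. Taking $\varepsilon=M^{-2}$ makes the total error a factor $1+o(1)$.

Take a pseudorandom generator from $r$ to $2r$ bits, which exists by [25]. Enforce the gates of its circuit by large quadratic penalties, so that the phases are $o(1)$-close to a uniformly random valid computation. Attach $r$ visible units to separate terminals of each output gadget.

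The visible distribution $P$ is then $o(1)$-close to the generator's output passed through a fixed channel, which can be decoded with error $o(1)$. Let $U$ be the image of a uniform string under that channel. Its probabilities are efficiently computable. Let $E$ be the event that the decoded string lies in the range of the generator. By (9), an accurate $\hat H$ would give a small circuit that distinguishes $P$ from $U$, and so breaks the generator. ∎
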